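# A Tighter Linear Programming Bound for the *p*-Center Problem and the Ratio 1+√3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elloumi, Labbé and Pochet introduced a formulation of the *p*-center problem and a lower bound $LB^*$ that dominates its LP relaxation. We give a formulation whose LP relaxation $LB^{**}$ dominates $LB^*$ on every instance. It has exponentially many constraints, but the relaxation can be solved in polynomial time. On Euclidean instances of any dimension, $LB^{**}$ is within a factor $1+\sqrt3\approx2.732$ of the optimal radius, which matches the best known ratio. We show that the factor is smaller unless two candidate sites lie at a distance close to $LB^{**}$. In particular, it is below 2.679 when the sites are pairwise at least 0.627 times the optimal radius apart. We also show that the large size is necessary for relaxations that do not depend on which facilities are already open. In $\mathbb R^3$, even with well-separated sites, every such linear or semidefinite relaxation with a factor below $1+\sqrt3$ has size $2^{\Omega(M^{1/4})}$, where $M$ is the number of sites. We do not improve $1+\sqrt3$ for all Euclidean instances.

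*Key words:* facility location; *p*-center; lower bounds; edge cover; extended formulations

## 1. Introduction

Consider $N$ clients, $M$ candidate sites, and distances $d_{ij}$ from client $i$ to site $j$. A set of sites is a *$\delta$-cover* if every client is within distance $\delta$ of one of them. The *p*-center problem asks for the smallest radius $OPT$ for which there is a cover with at most $p$ sites. An instance is *Euclidean* if clients and sites are points of some $\mathbb R^d$ with the usual distance. In the approximation literature this is the Euclidean *k*-supplier problem.

Elloumi et al. (2004) proposed a formulation $(PC-SC)$ and proved that its LP relaxation dominates the classical one. By keeping some variables integral they obtained a stronger polynomial-time bound $LB^*$. They showed that $LB^*\ge OPT/3$ under the triangle inequalities, and that $LB^*\ge OPT/2$ if, in addition, clients and sites coincide. Further formulations are due to Calik and Tansel (2013) and Alès and Elloumi (2018). Gaar and Sinnl (2022) describe $LB^*$ as the best known bound and reach exactly this value by iterated lifting.

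For general metrics the factor 3 cannot be improved unless $P=NP$ (Hochbaum and Shmoys 1986). For Euclidean instances, Nagarajan et al. (2020) obtained the factor $1+\sqrt3$. They select clients more than $\sqrt3\,\delta$ apart, so that no site serves three of them, and solve an edge-cover problem. Lee et al. (2021) used the corresponding edge-cover inequalities to handle outliers; see also Angelidakis et al. (2021). To our knowledge $1+\sqrt3$ is still the best ratio, while the best hardness bound is $\sqrt7\approx2.646$ (Feder and Greene 1988).

We take the edge-cover reduction and its inequalities from these papers, but we select the clients by comparing their sets of sites instead of their mutual distances. Two results are new.

- The ratio falls below $1+\sqrt3$ whenever the distances between sites avoid an interval around the value of the bound (Theorem 2).
- The number $1+\sqrt3$ is a barrier for small relaxations, in the sense defined in §5, and for the sum-of-squares hierarchy applied to $(PC-SC)$ (Theorems 3 and 4). The barrier holds on point sets where our formulation has ratio below 2.679.

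In §2 we present the formulation and compare it with $(PC-SC)$. In §3 we compute its bound and an associated solution. The worst-case analysis is in §4, the lower bounds are in §5, and §6 states what remains open.

## 2. The Formulation $(PC-SC)$ and the New Formulation $(PC-EC)$

Let $D^0<\dots<D^K$ be the distinct values of the $d_{ij}$. Write $\Gamma_\delta(i)=\{j:d_{ij}\le\delta\}$, $\Gamma_\delta(U)=\bigcup_{i\in U}\Gamma_\delta(i)$ and $y(J)=\sum_{j\in J}y_j$. Let $[M]$ be the set of all sites.

Formulation $(PC-SC)$ minimizes $D^0+\sum_{k=1}^K(D^k-D^{k-1})z^k$ over binary $y$ and $z$ such that
$$1\le y([M])\le p,\qquad z^k+\sum_{j:\,d_{ij}<D^k}y_j\ge1\quad\text{for all }i,k.$$
Let $v(LPC-SC)$ be the value of its LP relaxation. Relaxing only $y$ gives $LB^*$, which is the least $D^k$ admitting a fractional $D^k$-cover of size at most $p$ (Elloumi et al. 2004, Proposition 1).

Call a radius $\delta$ *admissible* if no $\Gamma_\delta(i)$ is empty. For admissible $\delta$ and $t\ge\delta$, we use a two-radius version of the usual row-domination rule for set covering.

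**Algorithm *Select*$(\delta,t)$.** Scan the clients in the order $1,\dots,N$. Keep client $i$ unless a previously kept client $a$ satisfies $\Gamma_\delta(a)\subseteq\Gamma_t(i)$.

The call *succeeds* if no site is within distance $\delta$ of three kept clients. It succeeds for $t\ge D^K$, since only one client is then kept. Let $t(\delta)$ be the least $t\ge\delta$ for which it succeeds, and let $S_\delta$ be the corresponding set of kept clients. Only $t=\delta$ and the values $D^k>\delta$ need to be tried.

Let $Q_\delta$ be the set of $y\in[0,1]^M$ such that
$$y(\Gamma_\delta(i))\ge1\qquad i=1,\dots,N,\tag{1}$$
$$y(\Gamma_\delta(U))\ge\lceil|U|/2\rceil\qquad U\subseteq S_\delta.\tag{2}$$
Every $\delta$-cover satisfies (2), because a site serves at most two clients of $S_\delta$. Hence the integer points of $Q_\delta$ are exactly the $\delta$-covers.

We combine these polytopes by the disjunctive construction of Balas (1985), with the radius-selection variables of Calik and Tansel (2013). The index $k$ ranges over the admissible $D^k$.

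**Formulation $(PC-EC)$**
$$\begin{aligned}
\min\ &\sum_k D^ku^k\\
\text{subject to }&\sum_k u^k=1\\
&y^k([M])\le p\,u^k&&\text{for all }k\\
&y^k(\Gamma_{D^k}(i))\ge u^k&&\text{for all }k,\ i\\
&y^k(\Gamma_{D^k}(U))\ge\lceil|U|/2\rceil\,u^k&&\text{for all }k,\ U\subseteq S_{D^k}\\
&0\le y^k_j\le u^k,\quad u^k,y^k_j\in\{0,1\}&&\text{for all }k,\ j.
\end{aligned}$$

An integer solution chooses one radius and a cover of that radius with at most $p$ sites, so the optimal value is $OPT$. Let $LB^{**}$ be the value of the LP relaxation.

**Theorem 1.** *For arbitrary distances, $LB^{**}$ is the least admissible $D^k$ for which $Q_{D^k}$ contains a point with $y([M])\le p$. Consequently,*
$$OPT\ge LB^{**}\ge LB^*\ge v(LPC-SC).$$

*Proof.* Let $D^h$ be this least radius and $y$ such a point. Setting $u^h=1$, $y^h=y$ and all other variables to zero gives a feasible solution of value $D^h$.

Conversely, if $u^k>0$ in a fractional solution, then $y^k/u^k$ lies in $Q_{D^k}$ and has size at most $p$. Thus $D^k\ge D^h$, and the objective is an average of values that are at least $D^h$.

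By (1), $y$ is a fractional $D^h$-cover, so $D^h\ge LB^*$. The other two inequalities hold because they compare a problem with a relaxation of it. □

In particular, $LB^{**}$ inherits the guarantees $1/3$ and $1/2$ of $LB^*$. The next example shows that it can be almost three times as large.

**Example 1.** Let $m\ge5$ be odd. Take two distant regular $2m$-gons with unit sides in the plane, with vertices alternately clients and sites, and let $p=m$. The point $y\equiv\frac12$ gives $LB^*=1$.

The call *Select*$(1,1)$ keeps all clients and succeeds. Inequality (2) then requires $(m+1)/2$ sites on each polygon, so $LB^{**}>1$. The next distance is $1+2\cos(\pi/m)$, at which a site serves four consecutive clients and $p$ sites suffice. Hence $LB^{**}=OPT=1+2\cos(\pi/m)$. □

## 3. A Polynomial Algorithm for Computing $LB^{**}$

We use Edmonds' description of edge covers (Schrijver 2003, Theorem 27.3; see Lee et al. 2021 for the version with loops). In a graph without isolated vertices, a vector $y\ge0$ dominates a convex combination of edge covers if and only if the edges meeting each vertex set $U$ have total value at least $\lceil|U|/2\rceil$. A minimum-cost edge cover can be found in polynomial time.

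**Proposition 1.**

(i) *For every admissible $\delta$, every $y\in Q_\delta$ and every set $J$ of sites, one can find in polynomial time a $t(\delta)$-cover having at most $y(J)$ sites in $J$.*

(ii) *The bound $LB^{**}$, and a solution of radius at most $t(LB^{**})$, can be computed in polynomial time.*

*Proof.* (i) Form a graph on $S_\delta$. A site within distance $\delta$ of two clients of $S_\delta$ is an edge between them, and a site within distance $\delta$ of exactly one is a loop. By (2), $y$ dominates a convex combination of edge covers. So an edge cover $T$ with the fewest edges in $J$ has at most $y(J)$ of them.

The set $T$ serves each kept client within $\delta$. Any other client $i$ satisfies $\Gamma_\delta(a)\subseteq\Gamma_{t(\delta)}(i)$ for some kept client $a$, and $T$ meets $\Gamma_\delta(a)$. Thus $T$ is a $t(\delta)$-cover.

(ii) We can optimize in polynomial time over the polyhedron defined by (2) and $y\ge0$. By the equivalence of optimization and separation (Grötschel et al. 1988), we can separate (2), and hence minimize $y([M])$ over $Q_\delta$. Doing so for the at most $NM$ radii gives $LB^{**}$ by Theorem 1. Then apply (i) with $J=[M]$. □

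## 4. Worst-Case Performance of $LB^{**}$

It remains to bound $t(\delta)$. For $\rho\le1+\sqrt3$, define $\varphi=\arcsin\frac{\rho-1}{2}$. The quantity $\rho^2-4\cos\varphi$ increases with $\rho$, and equals 5 at
$$\rho_0=2.6785\ldots,$$
the real root of $\rho^3+\rho^2-5\rho-13$. For $\rho_0\le\rho\le1+\sqrt3$ we have $57^\circ<\varphi\le60^\circ$. In this range put
$$q(L)=\frac{\rho^2-1-L^2}{2L},\qquad \alpha=\arccos q\!\left(2\cos\tfrac\varphi2\right),$$
$$\ell(\rho)=2(\rho-2\sin2\varphi)\sin\!\left(\tfrac\varphi2-\alpha\right),\qquad \sigma(\rho)=2\sin\!\left(\tfrac\varphi2+\alpha\right).$$

On $[\rho-1,2]$ the function $q$ is positive, decreasing and convex, with $q(\rho-1)=1$. This interval contains $2\cos\frac\varphi2$, so $\alpha$ is well defined. Since $\rho^2\ge5+4\cos\varphi$,
$$\cos\alpha=\frac{\rho^2-3-2\cos\varphi}{4\cos(\varphi/2)}\ge\cos\frac\varphi2 .$$
Hence $0\le\alpha\le\varphi/2$.

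At $\rho=\rho_0$ we get $\alpha=\varphi/2$, $\ell=0$ and $\sigma=\rho_0-1$. At $\rho=1+\sqrt3$ we get $\alpha=0$ and $\ell=\sigma=1$.

**Lemma 1.** *Let $\rho_0\le\rho\le1+\sqrt3$. Let $a,b,c$ lie in a unit ball of $\mathbb R^d$, with pairwise distances greater than $\rho-1$. Let $g,g'$ be within distance 1 of $a$, with $|g-b|>\rho$ and $|g'-c|>\rho$. Then*
$$\ell(\rho)<|g-g'|<\sigma(\rho).$$

*Proof.* The sides of the triangle $abc$ lie in $(\rho-1,2]$ and $2(\rho-1)^2>4$, so the triangle is acute. Its circumscribed ball is therefore its smallest enclosing ball, and its circumradius is at most 1.

Let $A,B,C$ be its angles at $a,b,c$. By the law of sines, each side is at most twice the sine of the opposite angle. Hence
$$A,B,C>\varphi .$$
This forces $\varphi<\pi/3$. In particular, no such points exist for $\rho=1+\sqrt3$.

Let $\theta$ be the angle between $g-a$ and $a-b$. Then
$$\rho^2<|g-a|^2+|a-b|^2+2\,|g-a|\,|a-b|\cos\theta .$$
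The first two terms on the right sum to at most $5<\rho^2$, so $\cos\theta>0$. We may therefore replace $|g-a|$ by 1 and $|a-b|$ by $2\sin C$. This gives $\theta<\psi(C)$, where
$$\psi(\gamma)=\arccos q(2\sin\gamma),\qquad \varphi\le\gamma\le\pi/2 .$$
Likewise, the angle $\theta'$ between $g'-a$ and $a-c$ is less than $\psi(B)$.

We claim that
$$A+\psi(B)+\psi(C)\le\varphi+2\alpha.\tag{3}$$
The function $q(2\sin\gamma)$ is convex, and $\arccos$ is concave and decreasing on $[0,1]$. So $\psi$ is concave. With $\gamma=(B+C)/2$, the left side of (3) is thus at most $\pi+2(\psi(\gamma)-\gamma)$.

Here $\varphi<\gamma<\gamma_0$, where $\gamma_0=(\pi-\varphi)/2<62^\circ$. On this interval, with $L=2\sin\gamma$,
$$\psi'(\gamma)=\frac{2\cos\gamma}{\sin\psi(\gamma)}\left(\frac{\rho^2-1}{2L^2}+\frac12\right)\ge 2\cos62^\circ\cdot\frac54>1 .$$
So $\psi(\gamma)-\gamma$ is increasing. Since $\psi(\gamma_0)=\alpha$, evaluating at $\gamma_0$ proves (3). Since $\psi(\varphi)=0$, comparing the two endpoints also gives
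$$\varphi+2\alpha\ge\pi-2\varphi>\pi/3 .$$

Let $\Theta$ be the angle between $g-a$ and $g'-a$. The triangle inequality for angles gives $|\Theta-A|\le\theta+\theta'$. By (3) and $A>\varphi$,
$$0\le\varphi-2\alpha<\Theta<\varphi+2\alpha\le 2\pi/3 .$$

Two vectors of length at most 1 that form an angle $\Theta$ are at distance at most $\max\{1,2\sin(\Theta/2)\}$. Because $\varphi+2\alpha>\pi/3$, this is less than $\sigma(\rho)$.

For the lower bound, $B,C<\pi-2\varphi<\pi/2$, so $|a-b|$ and $|a-c|$ are at most $2\sin2\varphi$. Hence $|g-a|$ and $|g'-a|$ both exceed $\rho-2\sin2\varphi>0$. It follows that
$$|g-g'|\ge2\sqrt{|g-a|\,|g'-a|}\,\sin(\Theta/2)>\ell(\rho).\qquad\square$$

**Theorem 2.** *Consider a Euclidean instance of any dimension, an admissible radius $\delta$, and $\rho_0\le\rho\le1+\sqrt3$. Suppose that no two sites are at a distance in the open interval $(\ell(\rho)\delta,\ \sigma(\rho)\delta)$. Then $t(\delta)\le\rho\delta$.*

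*If this hypothesis holds for $\delta=LB^{**}$, then the solution of Proposition 1 has radius at most $\rho\,LB^{**}$, and*
$$LB^{**}\ge OPT/\rho .$$
*For $\rho=1+\sqrt3$ the interval is empty, so no hypothesis is needed.*

*Proof.* If $\delta=0$, clients that share a site coincide, and $t(0)=0$. Otherwise, scale so that $\delta=1$.

Suppose that *Select*$(1,\rho)$ keeps three clients $a,b,c$, in this order, within distance 1 of one site. Since $b$ and $c$ were kept, $\Gamma_1(a)$ contains a site $g$ with $|g-b|>\rho$ and a site $g'$ with $|g'-c|>\rho$. Similarly, $\Gamma_1(b)$ contains a site farther than $\rho$ from $c$.

By the triangle inequality, the three clients are pairwise more than $\rho-1$ apart. Lemma 1 now puts $|g-g'|$ in the excluded interval, a contradiction. So the call succeeds and $t(1)\le\rho$. The remaining claims follow from Proposition 1. □

The hypothesis can be checked once $LB^{**}$ is known. It can also be expressed in terms of $OPT$.

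**Corollary 1.** *Consider a Euclidean instance and $\rho_0\le\rho\le1+\sqrt3$.*

(i) *If no two sites are at a distance strictly between $\frac{\ell(\rho)}{1+\sqrt3}OPT$ and $\frac{\sigma(\rho)}{\rho}OPT$, then $LB^{**}\ge OPT/\rho$.*

(ii) *If the sites are pairwise at least $\sigma(\rho)\,OPT$ apart, then the algorithm of Proposition 1 is a $\rho$-approximation.*

*Proof.* (i) Otherwise $OPT/(1+\sqrt3)\le LB^{**}<OPT/\rho$. The interval of Theorem 2 for $\delta=LB^{**}$ is then contained in the excluded one, and the theorem gives a contradiction.

(ii) Apply Theorem 2 and $LB^{**}\le OPT$. □

**Table 1.** Distances between sites that must be absent. Endpoints are rounded outward.

| Ratio $\rho$ | In units of $LB^{**}$ (Theorem 2) | In units of $OPT$ (Corollary 1(i)) |
|---|---|---|
| $\rho_0<2.679$ | $(0,\ 1.679)$ | $(0,\ 0.627)$ |
| 2.70 | $(0.219,\ 1.561)$ | $(0.080,\ 0.578)$ |
| 2.72 | $(0.532,\ 1.372)$ | $(0.194,\ 0.505)$ |
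| 2.73 | $(0.817,\ 1.164)$ | $(0.299,\ 0.427)$ |
| $1+\sqrt3$ | none | none |

Both $\ell(\rho)$ and $\sigma(\rho)$ tend to 1 as $\rho\to1+\sqrt3$. So the ratio $OPT/LB^{**}$ can approach $1+\sqrt3$ only if the distance between some two sites, divided by $LB^{**}$, approaches 1.

## 5. The Size of Relaxations with a Ratio Below $1+\sqrt3$

A statement about size needs some uniformity, since otherwise one could compute a bound beforehand and add it as a single inequality. We let the relaxation depend arbitrarily on the points and the radius, but not on the budget or on which facilities are already open.

A *relaxation at radius $\delta$* is a set $Q\subseteq\mathbb R^M$ containing the incidence vectors of all $\delta$-covers. It is *$\rho$-accurate* if the following holds for every set $J$ of sites and every integer $p$:

> If some $y\in Q$ has $y(J)\le p$, then some $\rho\delta$-cover has at most $p$ sites in $J$.

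The sites outside $J$ represent facilities that are already open. We say that $Q$ has *linear size* $s$ if it is an affine image of a polyhedron with $s$ inequalities. It has *semidefinite size* $s$ if it is an affine image of the solution set of one $s\times s$ linear matrix inequality. Additional equations are free.

By Proposition 1(i), $Q_\delta$ is $\rho$-accurate whenever $t(\delta)\le\rho\delta$.

### The instances

Chains of alternating clients and sites go back to Feder and Greene (1988). Our junction differs from theirs: it has a client at its center and a *pair* of clients on each arm. This raises the critical distance from $\sqrt7$ to $1+\sqrt3$.

We first apply the standard reduction of $K_n$ to maximum degree three. Replace each vertex by a path with $2n-3$ vertices, and attach its $n-1$ edges $e_1,\dots,e_{n-1}$, in order, to the odd-numbered vertices of the path. Call the resulting graph $G$.

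Let $x\in\mathbb R^{E(K_n)}$ satisfy the degree equations, which say that the values at each vertex sum to 1. Extend $x$ to $G$ as follows. With $r_l=x_{e_1}+\dots+x_{e_l}$, path edge number $2l-1$ gets $1-r_l$ and path edge number $2l$ gets $r_l$. The extension satisfies the degree equations of $G$, and it takes perfect matchings to perfect matchings.

For each vertex $v$ of $G$, place a client $a_v$. Each edge at $v$ receives an *arm*, and the arms at $v$ are coplanar rays from $a_v$ at angles of $120^\circ$. In planar coordinates with $a_v$ at the origin and the arm along the first axis, place
$$\text{sites }\ g=(1,0),\quad h=(1+\sqrt3,\,0),\qquad\text{clients }\ w^\pm=\left(1+\tfrac{\sqrt3}{2},\ \pm\tfrac12\right).$$
Continue with a client at $(2+\sqrt3,0)$ and a site at $(3+\sqrt3,0)$.

Join the two arms of each edge by a curve. Along it, continue to alternate clients and sites at arclength spacing between 0.99 and 1, so that the edge has an odd number of sites in total.

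The curves can be routed in $\mathbb R^3$ as follows.

1. Center the junctions 10 apart on the first axis, with unit arms in the horizontal plane in directions $90^\circ$, $210^\circ$ and $330^\circ$.
2. Give each edge its own positive integer height. From both of its arm tips, rise vertically to that height, move parallel to the second axis until the second coordinate is 3, and join the two ends by a segment.
3. Round the corners with radius $1/10$ and scale by 1000. Then place the points as described above.

Points of different curves are now at least 10 apart, unless they lie on arms of one junction. Points at arclength $s$ on one curve are at least $\min\{0.99s,10\}$ apart. There are $O(n^2)$ curves of length $O(n^2)$, hence $O(n^4)$ clients and sites.

A *unit* is a client $a_v$, a pair $\{w^+,w^-\}$, or any other single client. The *neighbors* of $a_v$ are the sites $g$ at $v$. The neighbors of any other unit are the two sites next to it on its edge. Every site is a neighbor of exactly two units.

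**Lemma 2.** *The sites are pairwise at least $\sqrt3$ apart. Every client is within distance 1 of the neighbors of its unit. It is at distance at least $1+\sqrt3$ from all other sites, with one exception: a site $g$ is at distance $\sqrt{4+\sqrt3}$ from exactly one client of each other pair at its junction, and these are different clients for the two sites $g$ facing a given pair.*

*Proof.* On one arm, $|w^\pm-g|=|w^\pm-h|=1$ and $|g-h|=\sqrt3$. The distances from $a_v$ to $h$, and from $g$ to the client after $h$, equal $1+\sqrt3$. The site after $h$ is more than 2.9 from $w^\pm$.

The sites $g$ of the other arms are $g_\pm=(-\frac12,\pm\frac{\sqrt3}2)$. They are at distance $\sqrt3$ from $g$, and
$$|w^\pm-g_\mp|^2=(1+\sqrt3)^2,\qquad |w^\pm-g_\pm|^2=4+\sqrt3 .$$
Any other client–site or site–site pair on two different arms subtends an obtuse angle at $a_v$, and has a point at distance at least $1+\sqrt3$ from $a_v$.

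Along the curves, points two steps apart are at distance more than 1.9. Points three or more steps apart are at distance more than 2.9. □

Number the sites of each edge $e$ of $G$ from 0, starting at either end. Define $y^x$ by giving the value $x_e$ to the even-numbered sites and $1-x_e$ to the odd-numbered ones. Both end sites get $x_e$, so the neighbors of every unit have total value 1. In particular, a perfect matching $x$ gives a 1-cover.

Let $U$ be an odd set of vertices of $K_n$, with edge cut $\partial U$. Let $W$ be the union of the corresponding paths in $G$, which also has odd size. We define two sets.

- $R_U$ consists of the units $a_v$ with $v\in W$, and all units on edges inside $W$. Each edge carries an even number of units, so $\kappa_U=|R_U|$ is odd.
- $J_U$ consists of all sites on edges inside $W$, and all sites $g$ at vertices of $W$.

**Lemma 3.**

(i) *If $x$ satisfies the degree equations, then $2y^x(J_U)=\kappa_U+x(\partial U)$.*

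(ii) *Every cover of radius less than $1+\sqrt3$ has at least $(\kappa_U+1)/2$ sites in $J_U$.*

*Proof.* (i) Add up the values of the neighbors of all units in $R_U$. The total is $\kappa_U$. Each site of $J_U$ is counted twice, except for the sites $g$ on edges leaving $W$. These are counted once and have total value $x(\partial U)$.

(ii) Assign each unit of $R_U$ to an open neighbor if it has one. By Lemma 2, only a pair can lack an open neighbor. In that case its junction has three arms and both other sites $g$ are open. Assign the pair to one of these two sites that did not receive $a_v$.

All sites used belong to $J_U$, and each receives at most two units. So at least $\kappa_U/2$ sites of $J_U$ are open, and $\kappa_U$ is odd. □

### The lower bounds

For even $n$, let $Z_n$ be the matrix with entries $x(\partial U)-\frac12$, indexed by the odd vertex sets $U$ and the perfect matchings $x$ of $K_n$. Its nonnegative rank is $2^{\Omega(n)}$ (Braun and Pokutta 2015, extending Rothvoss 2017). Its positive semidefinite rank is also $2^{\Omega(n)}$, by a recent preprint (OpenAI 2026). Only the semidefinite part of the next theorem uses the latter result.

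**Theorem 3.** *There are point sets in $\mathbb R^3$, with arbitrarily many sites $M$, pairwise at least $\sqrt3$ apart, for which the following hold.*

(i) *The polytope $Q_1$ is $\rho_0$-accurate.*

(ii) *For every $\rho<1+\sqrt3$, every $\rho$-accurate relaxation at radius 1 has linear size and semidefinite size $2^{\Omega(M^{1/4})}$. The implied constant does not depend on $\rho$.*

*Proof.* For even $n$, take four distant copies of the construction. Part (i) follows from Theorem 2, since $\sigma(\rho_0)<\sqrt3$.

For (ii), let $Q$ be $\rho$-accurate. Given an odd set $U$, let $J$ be the union of the four copies of $J_U$, and let $p=2\kappa_U+1$. By Lemma 3(ii), every $\rho$-cover has at least $p+1$ sites in $J$. So the affine function $f_U(y)=y(J)-p$ is positive on $Q$.

Given a perfect matching $x$, the vector $\hat y^x$ that equals $y^x$ on each copy is a 1-cover, so it belongs to $Q$. By Lemma 3(i),
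$$f_U(\hat y^x)=2\left(x(\partial U)-\tfrac12\right).\tag{4}$$

We finish with the factorization argument of Yannakakis (1991) and Gouveia et al. (2013). Suppose $Q$ has linear size $s$. By LP duality, each $f_U$ is a nonnegative constant plus a nonnegative combination of the $s$ slacks. Evaluate the slacks at a fixed preimage of each $\hat y^x$. Then (4) shows that $Z_n$ has nonnegative rank at most $s+1$.

Now suppose $Q$ has semidefinite size $s$. Restrict the matrix inequality to the smallest face of the semidefinite cone containing its feasible matrices, so that it becomes strictly feasible. By conic duality, each $f_U$ is a nonnegative constant plus the inner product of the constrained matrix with a positive semidefinite matrix. Then (4) shows that $Z_n$ has positive semidefinite rank at most $s+1$.

In both cases $s=2^{\Omega(n)}$, and $M=O(n^4)$. □

For the sum-of-squares (Lasserre) hierarchy the same barrier holds for the ordinary problem, with no facilities already open.

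The degree-$r$ relaxation of a 0–1 program minimizes $\tilde E[\text{objective}]$ over linear functionals $\tilde E$ on polynomials of degree at most $r$. These must satisfy $\tilde E[1]=1$ and vanish on multiples of the equations, including the 0–1 equations. They must also be nonnegative on squares, and on squares multiplied by an inequality constraint.

For odd $n$, Grigoriev (2001) proved that such a functional of degree $\Omega(n)$ exists for the perfect matching equations of $K_n$. These are the degree equations, $x_e^2=x_e$, and $x_ex_{e'}=0$ for distinct adjacent edges $e,e'$.

**Theorem 4.** *There are Euclidean p-center instances in $\mathbb R^3$, with arbitrarily large $M$, such that $OPT\ge1+\sqrt3$ and $LB^{**}\ge\sqrt{4+\sqrt3}$, while the sum-of-squares relaxation of $(PC-SC)$ of some degree $\Omega(M^{1/4})$ has value at most 1.*

*Proof.* For odd $n$, take two distant copies of the construction. Let $U$ be the whole vertex set of $K_n$, and let $p=\kappa_U$. By Lemma 3(ii), $OPT\ge1+\sqrt3$.

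If $LB^{**}\le1$, Theorem 2 would give $OPT\le\rho_0$. So $LB^{**}>1$, and Lemma 2 gives $LB^{**}\ge\sqrt{4+\sqrt3}$.

Take the product of two of Grigoriev's functionals, one for each copy. It is nonnegative on squares, because its moment matrix is a principal submatrix of a tensor product of positive semidefinite matrices. Substitute the affine expressions $y^x$ for $y$. Set $z^k=1$ if $D^k\le1$, and $z^k=0$ otherwise.

Each $y_j$ is a sum of variables $x_e$ at one vertex, or one minus such a sum. Hence $y_j^2=y_j$ follows from the matching equations in degree two. The degree equations imply $y(\Gamma_1(i))=1$ for every client and, by Lemma 3(i), $y([M])=p$.

Modulo the degree equations, the slack of every constraint of $(PC-SC)$ is therefore a nonnegative constant plus a sum of variables $y_j$. For any polynomial $P$ within the degree bound,
$$\tilde E[y_jP^2]=\tilde E[(y_jP)^2]\ge0 .$$
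So all constraints hold, with only a constant loss in degree. The objective value is 1. □

## 6. Conclusion

Formulation $(PC-EC)$ has a polynomially solvable LP relaxation that dominates $LB^*$. On Euclidean instances its ratio is at most $1+\sqrt3$, and it decreases to $\rho_0<2.679$ under the conditions of Table 1. Even for well-separated sites, a ratio below $1+\sqrt3$ cannot be obtained from a polynomial-size linear or semidefinite relaxation in the model of §5, or from a bounded level of the sum-of-squares hierarchy on $(PC-SC)$.

Theorems 3 and 4 are not NP-hardness results, and Theorem 2 does not improve the ratio on all Euclidean instances. That question remains open. Lemma 1 identifies the remaining obstacle for our method: a nearly equilateral triple of clients, together with two sites that serve one of them and are about one radius apart. We have not tested the formulation computationally.

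## References

Alès, Z., S. Elloumi. 2018. Compact MILP formulations for the *p*-center problem. *Proc. ISCO 2018*, Springer.

Angelidakis, H., I. Sergeev, P. Westermark. 2021. Improved approximation algorithms for two Euclidean *k*-center variants. arXiv:2112.05083.

Balas, E. 1985. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods* **6** 466–486.

Braun, G., S. Pokutta. 2015. The matching polytope does not admit fully-polynomial size relaxation schemes. *Proc. SODA 2015*. arXiv:1403.6710.

Calik, H., B. C. Tansel. 2013. Double bound method for solving the *p*-center location problem. *Comput. Oper. Res.* **40** 2991–2999.

Elloumi, S., M. Labbé, Y. Pochet. 2004. A new formulation and resolution method for the *p*-center problem. *INFORMS J. Comput.* **16** 84–94.

Feder, T., D. Greene. 1988. Optimal algorithms for approximate clustering. *Proc. STOC 1988*, 434–444.

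Gaar, E., M. Sinnl. 2022. A scaleable projection-based branch-and-cut algorithm for the *p*-center problem. *Eur. J. Oper. Res.* **303** 78–98.

Gouveia, J., P. A. Parrilo, R. R. Thomas. 2013. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38** 248–264.

Grigoriev, D. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* **259** 613–622.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hochbaum, D., D. Shmoys. 1986. A unified approach to approximation algorithms for bottleneck problems. *J. ACM* **33** 533–550.

Lee, E., V. Nagarajan, L. Wang. 2021. On some variants of Euclidean *k*-supplier. arXiv:2112.01700.

Nagarajan, V., B. Schieber, H. Shachnai. 2020. The Euclidean *k*-supplier problem. *Math. Oper. Res.* **45** 1–14.

OpenAI. 2026. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.

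Rothvoss, T. 2017. The matching polytope has exponential extension complexity. *J. ACM* **64**, Article 41.

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.
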